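# Sharing the Margin: Class-Wise Perturbations Attain the Minimax Frontier of Long-Tailed Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-wise perturbation intensities improve adversarial training on long-tailed data. Their usual justification concerns population risks, where imbalance is only a prior that reweighting can remove. We ask whether a perturbation can make up for missing samples, and whether any other method can do better. For classes that satisfy an isoperimetric inequality and are nearly separated by a linear margin, we determine the minimax frontier of class-wise $\ell_\infty$-robust risks up to polylogarithmic factors. The frontier is indexed by the ways of dividing the margin among the classes, and class-wise adversarial training attains all of it. Conversely, in high enough dimension, every learner implicitly makes one such division. The best division follows a water-filling rule. For two classes with imbalance ratio $K$ and enough margin, it beats equal-intensity max-margin training and every undersampling learner by a factor of at least $\sqrt K$, up to logarithms.

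## 1. Introduction

Adversarial training [2] fits a classifier to worst-case perturbations of its training examples. On long-tailed data it leaves the rare classes much less robust than the frequent ones. Zhang et al. [1] counter this with RobustLT, which gives each class its own intensity $\epsilon_y$. For two Gaussian classes, they show that suitable intensities cancel the bias caused by the class prior.

A class weight also cancels that bias. Yet RobustLT helps even on top of losses that already correct the prior. A long tail has a second cost, which population risks do not show: the rare classes have few samples. This raises a question: *how many samples is a perturbation worth, and can any other method buy them more cheaply?*

We answer it for classes whose sets expand under enlargement at least as fast as half-lines do under a reference law $F$, at scale $\sigma$. Lipschitz images of a Gaussian are the main example. Suppose class $y$ has $n_y$ samples, and classes $y,y'$ are separated by $D_{yy'}$ more than the test attack requires. With $\bar F=1-F$, the robust risks that can be guaranteed are, up to polylogarithmic factors,

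$$
e_y=\bar F\Big(\bar F^{-1}(1/n_y)+\frac{r_y}{\sigma}\Big),\qquad r_y\ge0,\quad r_y+r_{y'}\le D_{yy'} .
$$

They are attained by adding about $r_y$ to the training intensity of class $y$. Our contributions are as follows.

- We prove that every learner, linear or not, has implicit intensities $r_y$ and cannot do substantially better than these risks. This is the main result. It allows any number of classes, unequal scales and class overlap.
- We give a matching guarantee for class-wise adversarial training. Together, the two bounds show that tuning the intensities matches any learner on all classes at once.
- We derive the minimax intensities and their gain over equal intensities and undersampling. We also show that no learner can adapt to an unknown scale $\sigma$.

## 2. Related Works

Class-dependent intensities appear in fair and long-tailed adversarial training [1, 3, 4, 5, 6]. The analyses in [1, 3, 5] use population risks of Gaussian models. For linear classifiers, an intensity is a geometric margin, so class-dependent margins are also relevant. Cao et al. [7] obtain margins proportional to $n_y^{-1/4}$ for the balanced loss. Cortes et al. [8] obtain $n_y^{1/3}$ for the unweighted loss. Both rules minimize an upper bound. Lyu et al. [9] and Mor and Carmon [10] optimize margins on Gaussian mixtures, within specific families of linear methods. To our knowledge, no earlier result shows that a choice of margins is optimal among all learners.

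Two works are closest to ours. Chatterji et al. [11] prove that undersampling is minimax optimal for Lipschitz densities, and observe that beating it requires further structure. We identify such a structure and determine its value. Chaudhuri et al. [12] show that the bias of the max-margin classifier is governed by a difference of extreme quantiles. The same difference appears in our optimal intensities.

Isoperimetry has been used to limit robustness [13], to identify robust Bayes classifiers [14], and to bound generalization [15, 16]. Wei et al. [17] use expansion to turn robustness into accuracy in self-training. Our upper bound applies this mechanism to the margin analysis of Schapire et al. [18]. Our lower bound combines a new family of hard tasks with two classical tools: the second-moment method for sparse mixtures [19] and the reduction to monotone tests [20].

## 3. Preliminaries and problem analysis

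This section sets up the learning problem and shows where equal intensities fall short. Proofs are in Appendix A.

### 3.1. Class-wise adversarial training

There are $k\ge2$ classes with laws $P_y$ on $\mathbb R^d$. The learner receives $n_y\ge2$ independent samples from each $P_y$, and $n=\sum_y n_y$. The robust risk of class $y$ is

$$
\mathcal R_\epsilon(h,y)=P_y\{x:\ h(x')\ne y\text{ for some }\|x'-x\|_\infty\le\epsilon\},
$$

and $\hat{\mathcal R}_\epsilon(h,y)$ is its empirical version. The test intensity $\epsilon\ge0$ is fixed throughout.

Let $\mathcal H$ be the set of one-versus-one linear classifiers. Such a classifier has affine scores $f_{yy'}=-f_{y'y}$ whose weight vectors have unit $\ell_1$ norm. It predicts $y$ if $f_{yy'}(x)>0$ for all $y'\ne y$. If no class qualifies, it errs. *Class-wise adversarial training* looks for $h\in\mathcal H$ with small $\hat{\mathcal R}_{\epsilon_y}(h,y)$ for every $y$.

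### 3.2. Expanding classes

Let $F$ be a distribution function with a positive, even, log-concave density and $\bar F(t)\le e^{-t}$ for $t\ge0$. Write $Q=\bar F^{-1}$ and $A^r=A+[-r,r]^d$.

**Definition 3.1 (Expansion).** A law $P$ is *$\sigma$-expanding* if, for all closed $A$ and $r\ge0$,
$$P(A^r)\ge F\big(F^{-1}(P(A))+r/\sigma\big).$$
We call $F$ *admissible* if all its product laws $F^{\otimes m}$ are $1$-expanding.

We assume that $F$ is admissible. The following facts are known [21, 22].

**Lemma 3.1.** *The standard Gaussian and logistic laws are admissible. The image of $F^{\otimes m}$ under a $\sigma$-Lipschitz map $\ell_\infty^m\to\ell_\infty^d$ is $\sigma$-expanding. For Gaussian $F$, a $\sigma$-Lipschitz map $\ell_2^m\to\ell_\infty^d$ suffices.*

In particular, the Gaussian classes of [1] are expanding.

**Definition 3.2 (Tasks and guarantees).** Fix scales $\sigma_y>0$, overlaps $\nu_y\in[0,\frac12]$ and separations $\Delta_{yy'}=\Delta_{y'y}$. A *task* is a family $(P_y)$ with two properties:

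1. Each $P_y$ is $\sigma_y$-expanding.
2. There are sets $C_y$ with $P_y(C_y)\ge1-\nu_y$ such that, for each pair $y\ne y'$, some $w$ with $\|w\|_1=1$ satisfies $\langle w,x-x'\rangle\ge\Delta_{yy'}$ on $C_y\times C_{y'}$.

A *learner* is any measurable, possibly randomized map from samples to classifiers. It *guarantees* $(e_y)$ if, on every task, with probability at least $3/4$, its output satisfies $\mathcal R_\epsilon(h,y)\le e_y$ for all $y$.

The *spare margin* is $D_{yy'}=\Delta_{yy'}-2\epsilon$, and $D=\max D_{yy'}$. Fix a scale $0<\sigma_0\le\min_y\sigma_y$ and a tolerance $0<\eta\le\sigma_0$. We assume $D_{yy'}>2\eta$ for all pairs.

### 3.3. Limitations of equal intensities

With two classes, we write $+1$ for the head, $-1$ for the tail, and $K=n_+/n_-$.

**Proposition 3.2.** *Let $k=2$, $d\ge2$, $\nu_\pm=0$ and $\sigma_\pm=\sigma$. There is a task on which, for every $n_+$ and with probability at least $1/2$, the $\ell_\infty$ max-margin classifier satisfies*
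$$
\mathcal R_\epsilon(h,-1)\ge\bar F\Big(Q\big(\tfrac1{2n_-}\big)+\frac D{2\sigma}\Big).
$$

*Remark 3.1.* The max-margin classifier has zero robust training error at every common intensity at which some linear classifier does. At those intensities it minimizes every class-weighted robust training error. Reweighting this objective therefore does not exclude it, and more head samples do not improve its tail risk.

## 4. Theoretical insights

We first bound what a perturbation gains, and then show that no learner gains more. Proofs are in Appendix B.

### 4.1. Perturbations in place of samples

For $\delta\in(0,\frac14]$ and a sufficiently large absolute constant $C$, let

$$
V_y=C(\sigma_y/\eta)^2\log^3(n)\log(2kd/\delta),\qquad \alpha_y^+=\min\{1,\ 4\nu_y+3V_y/n_y\}.
$$

We say that $h$ *fits* at $(\epsilon_y)$ if $\hat{\mathcal R}_{\epsilon_y}(h,y)\le2\nu_y+V_y/n_y$ for all $y$.

**Theorem 4.1 (Value of a perturbation).** *On every task, with probability at least $1-\delta$, the following hold simultaneously for all intensities $\epsilon_y\ge\epsilon+\eta$.*

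1. *If $\epsilon_y+\epsilon_{y'}<\Delta_{yy'}$ for all pairs, then some $h\in\mathcal H$ fits.*
2. *Every $h\in\mathcal H$ that fits satisfies, for all $y$,*
$$
\mathcal R_\epsilon(h,y)\le(k-1)\,\bar F\Big(Q(\alpha_y^+)+\frac{\epsilon_y-\epsilon-\eta}{\sigma_y}\Big).
$$

*Remark 4.1.* Ignore logarithmic factors and overlap. An extra intensity $r$ then makes $n_y$ samples act like $n_y'$ samples. For Gaussian $F$ the rate is $\sqrt{2\log n_y'}\approx\sqrt{2\log n_y}+r/\sigma_y$. For logistic $F$ it is $n_y'\approx n_ye^{r/\sigma_y}$.

### 4.2. Implicit intensities of an arbitrary learner

Let $\alpha_y^-=\max\{\nu_y,1/(64n_y)\}$. With $m=\lceil2(D+\eta)/\eta\rceil$, define

$$
d_0=\frac{66\,m^2\lceil\log(64n)\rceil^2}{\bar F\big(2(D+\eta)/\sigma_0+Q(\frac1{16m})\big)} .
$$

When $D/\sigma_0$ and $\eta/\sigma_0$ are fixed, $d_0=O(\log^2n)$.

**Theorem 4.2 (Every learner divides the margin).** *Let $d\ge d_0$. For every learner there are numbers $r_y\ge0$, with $r_y+r_{y'}\le D_{yy'}+\eta$ for all pairs, such that every guarantee $(e_y)$ of the learner with $\max_ye_y<1/16$ satisfies*
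$$
e_y\ge\frac18\,\bar F\Big(Q(\alpha_y^-)+\frac{r_y}{\sigma_y}\Big)\qquad\text{for all }y.
$$
*If all $\nu_y=0$, the same numbers $r_y$ work for every choice of scales $\sigma_y\ge\sigma_0$.*

*Remark 4.2.* As in the model of [1], the hard tasks have a few robust features among many non-robust ones. The non-robust features follow a common score $t$, apart from occasional outliers. On the training set they cannot be told apart from the robust features. At a test point, the outliers hide the robust features. The learner must therefore decide from $t$, and the length of the set of scores it assigns to a class is its implicit intensity.

*Remark 4.3.* Letting $\sigma_y\to\infty$ gives $e_y\ge\alpha_y^-/8$. Without expansion, then, margin buys at most logarithmic factors.

### 4.3. The frontier

Set $\delta=1/4$ and $q_y=Q(\max\{\nu_y,1/n_y\})$. Define

$$
\Pi=\{r\ge0:\ r_y+r_{y'}\le D_{yy'}\text{ for all }y\ne y'\},\qquad e_y^\star(r)=\bar F(q_y+r_y/\sigma_y).
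$$

We compare the two bounds under either of the following conditions.

- **(L)** $F$ is logistic and $\alpha_y^+\le1/2$ for all $y$.
- **(G)** $F$ is Gaussian and, for a constant $c>0$ and $n$ large in terms of $c$, we have $\alpha_y^+\le n^{-c}$ for all $y$, $D\le c^{-1}\sigma_0\sqrt{\log n}$ and $\eta\le\sigma_0/\sqrt{\log n}$.

Let $V=\max_yV_y$. We write $\Lambda$ for a factor that is $O(V)$ under (L) and $V^{O_c(1)}$ under (G). It is polylogarithmic in $n$ whenever $\log(kd)$ and $\max_y\sigma_y/\eta$ are.

**Theorem 4.3 (Minimax frontier).** *Assume (L) or (G), and $d\ge d_0$.*

1. *For every $r\in\Pi$, class-wise adversarial training at $\epsilon_y=\epsilon+\eta+(r_y-3\eta)_+$ guarantees $\big((k-1)\Lambda\,e_y^\star(r)\big)_y$.*
2. *If a learner guarantees $(e_y)$ with $\max_ye_y<1/16$, then some $r\in\Pi$ satisfies $e_y\ge e_y^\star(r)/\Lambda$ for all $y$.*

*Remark 4.4.* Suitable intensities thus match the guarantee of any learner on every class, within a factor $(k-1)\Lambda^2$. The competitor may resample, reweight, synthesize data or use a deep network. The sample size enters only through $\max\{\nu_y,1/n_y\}$, so frequency matters only for classes with $n_y\nu_y<1$.

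## 5. Methodology

Theorem 4.3 reduces the choice of a learner to the choice of a point in $\Pi$. We now make that choice for the worst-class risk. Proofs are in Appendix C.

### 5.1. Water-filling intensities

For a level $z\in\mathbb R$, set

$$
\epsilon_y(z)=\epsilon+\eta+\sigma_y\big(z-Q(\alpha_y^+)\big)_+ .
$$

Raise $z$ for as long as some $h\in\mathcal H$ fits. This does not require the separations $\Delta_{yy'}$. When all $\nu_y=0$, one may ask for zero robust training error, and each level then takes one linear program per pair of classes.

**Corollary 5.1.** *Assume the conditions of Theorem 4.3. With probability at least $3/4$, every classifier that fits at level $z$ has worst-class risk at most $(k-1)\bar F(z)$, and a fit exists at a level with*
$$\bar F(z)\le\Lambda\min_{r\in\Pi}\max_ye_y^\star(r).$$
*Water-filling is therefore minimax up to a factor $(k-1)\Lambda^2$.*

### 5.2. Two classes

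**Corollary 5.2.** *Assume the conditions of Theorem 4.3, with $k=2$, $\nu_\pm=0$ and $\sigma_\pm=\sigma$. Put*
$$
z^\star=\min\Big\{q_-+\frac D\sigma,\ \frac{q_++q_-}2+\frac D{2\sigma}\Big\}.
$$

1. *The best worst-class guarantee is $\bar F(z^\star)$, up to a factor $\Lambda$. It is attained by $r_++r_-=D$ and $r_--r_+=\min\{D,\sigma(q_+-q_-)\}$.*
2. *A learner that keeps only $n_-$ random head samples cannot guarantee less than $\bar F(q_-+\frac D{2\sigma})/\Lambda$. If $D\ge\sigma(q_+-q_-)$, then $\bar F(q_-+\frac D{2\sigma})\ge\sqrt K\,\bar F(z^\star)$.*
3. *Let $F$ be logistic and $D\ge2\sigma(q_+-q_-)$. At one of the scales $\sigma$ and $2\sigma$, the worst-class guarantee of any fixed learner is $\Omega(K^{1/6})$ times the value of $\bar F(z^\star)$ at that scale.*

When $D\ge\sigma(q_+-q_-)$, the leading-order expressions are as follows. The last row combines Proposition 3.2 with part 2.

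| | Gaussian $F$ | Logistic $F$ |
|---|---|---|
| Optimal $\epsilon_--\epsilon_+$ | $\sigma(\sqrt{2\log n_+}-\sqrt{2\log n_-})$ | $\sigma\log K$ |
| Minimax risk | $\bar F\big(\frac{q_++q_-}2+\frac D{2\sigma}\big)$ | $e^{-D/2\sigma}/\sqrt{n_+n_-}$ |
| Max-margin or undersampling | $\bar F\big(q_-+\frac D{2\sigma}\big)$ | $e^{-D/2\sigma}/n_-$ |

*Remark 5.1.* RobustLT uses a gap proportional to $\sqrt{\log K}$. The Gaussian gap above is at most $\sigma\sqrt{2\log K}$, and approaches it when $\log n_-\ll\log n_+$. When the two logarithms are close, it is about $\sigma\log K/\sqrt{2\log n_+}$. Part 3 shows that a slope parameter, like the one in RobustLT, cannot in general be tuned from the sample.

## 6. Conclusions

Under expansion, a perturbation can stand in for missing samples, at a rate set by the isoperimetric profile. The margin between two classes limits how much the two can gain together. Class-wise adversarial training realizes every division of this margin, and no learner improves on it by more than logarithmic factors.

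# Appendix

## A. Proofs of Section 3 (Preliminaries and problem analysis)

**Proof of Lemma 3.1.** The Gaussian isoperimetric inequality [21] is the inequality of Definition 3.1, with $\sigma=1$, for Euclidean enlargements. These are contained in $\ell_\infty$ enlargements. Also $\bar F(t)\le\frac12e^{-t^2/2}\le e^{-t}$.

The logistic law has $\bar F(t)=1/(1+e^t)$ and density $F\bar F$. For Lipschitz $u:\mathbb R\to[0,1]$ and independent $Z,Z'\sim F$,
$$
\operatorname{Var}u\le\tfrac12\mathbb E|u(Z)-u(Z')|\le\int|u'|F\bar F=\mathbb E|u'|.
$$
The Efron–Stein inequality extends this to $\operatorname{Var}u\le\mathbb E\|\nabla u\|_1$ under $F^{\otimes m}$. Let $\pi(r)=F^{\otimes m}(A^r)$ and take $u=(1-\operatorname{dist}_\infty(\cdot,A^r)/\tau)_+$. Then $\operatorname{Var}u\le(\pi(r+\tau)-\pi(r))/\tau$. Letting $\tau\downarrow0$ gives $\pi'\ge\pi(1-\pi)$ almost everywhere. Hence the nondecreasing function $F^{-1}\circ\pi$ has derivative at least $1$ almost everywhere it is finite, which gives expansion.

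Finally, a $\sigma$-Lipschitz map $\Gamma$ sends the $(r/\sigma)$-enlargement of $\Gamma^{-1}(A)$ into $A^r$. This proves both claims about images. ∎

**Proof of Proposition 3.2.** Let $q=Q(1/(2n_-))$ and $\Delta=D+2\epsilon$. The head is the point $(\Delta,\Delta,0,\dots,0)$. The tail is $(0,\sigma(Z-q),0,\dots,0)$ with $Z\sim F$. Both are $\sigma$-expanding, and the first coordinate separates them by $\Delta$.

Let $\xi$ be the largest second coordinate among the tail samples. By a union bound, $\xi<0$ with probability at least $1/2$. The empirical gap in direction $w$ is at most $w_1\Delta+w_2(\Delta-\xi)$, with equality for the second basis vector. When $\xi<0$, that vector is the unique maximizer on the $\ell_1$ sphere. The max-margin threshold is then $(\Delta+\xi)/2<\Delta/2$. Every tail point with second coordinate at least $\Delta/2-\epsilon=D/2$ can be attacked. These points have probability $\bar F(q+D/(2\sigma))$. ∎

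## B. Proofs of Section 4 (Theoretical insights)

### B.1. Useful lemmas

**Lemma B.1 (Margin bound).** *Let $P$ be $1$-expanding, $P_N$ the empirical law of $N\ge3$ samples, $\eta\in(0,1]$ and $\delta\in(0,\frac14]$. With probability at least $1-\delta$, every $f=\langle w,\cdot\rangle+b$ with $\|w\|_1=1$ satisfies*
$$
P(f\le0)\le2P_N(f\le\eta)+\frac{C'\log^3(N)\log(2d/\delta)}{\eta^2N},
$$
*where $C'$ is an absolute constant.*

**Lemma B.2 (Stability).** *Under (L) or (G), for $0\le r\le D+\eta$,*
$$
\bar F\big(Q(\alpha_y^+)+(r-3\eta)_+/\sigma_y\big)\le\Lambda\,\bar F\big(Q(\alpha_y^-)+r/\sigma_y\big).
$$

For the next lemma, fix $g,M>0$. Let $\kappa$ denote clipping to $[-g,g]$, and put
$$
\psi(u,t)=\operatorname{median}\{\kappa(u-M),\,t,\,\kappa(u+M)\},\qquad t\in[-g,g].
$$
Note that $\psi(u,\pm g)=\kappa(u\pm M)$. Let $p=\bar F(M+g)$, and let $U_1,\dots,U_d$ be independent with law $F$.

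**Lemma B.3 (Hidden features).** *Fix $d_1$ disjoint blocks of $J\ge65d_1/p$ coordinates each. Let $G$ contain one uniform coordinate from each block, chosen independently of each other and of $(U_j)$. Let $t\in[-g,g]$ and $t'\in\{t,g,-g\}$. Set $x_j=\psi(U_j,t')$ for $j\in G$, and $x_j=\psi(U_j,t)$ otherwise. Then the law of $x$ is within total variation $1/16$ of the law of $(\psi(U_j,t))_{j\le d}$.*

### B.2. Proofs of lemmas

**Proof of Lemma B.1.** Translate so that every coordinate has median zero. Expansion of the two half-spaces at the median gives $P(|x_j|>t)\le2e^{-t}$.

*Truncation.* Let $\tilde x$ be $x$ clipped coordinatewise to $[-\log N,\log N]$, and let $\rho_j=|x_j-\tilde x_j|$. Then $P(\rho_j>t)\le2e^{-t}/N$. Hence $\mathbb E\rho_j\le2/N$ and $\mathbb Ee^{\rho_j/2}\le1+2/N$.

Put $u=4+2\log(2d/\delta)$. By Chernoff's bound and a union bound, with probability at least $1-\delta/2$ every $\rho_j$ has empirical mean at most $u/N$. On this event, for every $w$, Markov's inequality shows that $\{|\langle w,x-\tilde x\rangle|>\eta/4\}$ has measure at most $4u/(\eta N)$ under both $P$ and $P_N$.

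*Sparsification, following [18].* Let $\hat w$ be the average of $s=\lceil32\eta^{-2}\log^3N\rceil$ independent signed basis vectors. Coordinate $j$ is drawn with probability $|w_j|$ and given the sign of $w_j$. For each $x$, Hoeffding's inequality gives
$$\Pr\{|\langle\hat w-w,\tilde x\rangle|>\eta/4\}\le2/N.$$
Put $A_{\hat w,b}=\{x:\langle\hat w,\tilde x\rangle+b\le\eta/2\}$ and $\xi=(4u/\eta+2)/N$. Then
$$
P(f\le0)\le\mathbb E_{\hat w}P(A_{\hat w,b})+\xi,\qquad \mathbb E_{\hat w}P_N(A_{\hat w,b})\le P_N(f\le\eta)+\xi .
$$

*Uniform convergence.* The sets $A_{\hat w,b}$ induce at most $S=(2d)^s(2N+1)$ patterns on any $2N$ points. The relative deviation inequality [23] states that
$$
\Pr\{\exists A:\ P(A)-P_N(A)>t\sqrt{P(A)}\}\le4Se^{-Nt^2/4}.
$$
Take $t^2=4\log(8S/\delta)/N$. With probability at least $1-\delta/2$, all these sets satisfy $P(A)\le2P_N(A)+t^2$. Altogether, $P(f\le0)\le2P_N(f\le\eta)+3\xi+t^2$. ∎

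**Proof of Lemma B.2.** By definition, $\alpha_y^-\le\alpha_y^+\le196V\alpha_y^-$.

For logistic $F$, $\alpha\le1/2$ and $u\ge0$,
$$
\alpha e^{-u}\le\bar F(Q(\alpha)+u)=\frac{\alpha}{\alpha+(1-\alpha)e^u}\le2\alpha e^{-u}. \tag{1}
$$
Since $\eta\le\sigma_y$, the ratio in the lemma is at most $392e^3V$.

For Gaussian $F$, the hazard rate $(-\log\bar F)'(t)$ lies in $[t,t+1]$ for $t\ge0$. Write $a=Q(\alpha_y^+)$ and $a'=Q(\alpha_y^-)$. Under (G), both are of order $\sqrt{\log n}$. The lower hazard bound gives $a'-a\le\log(196V)/a$. The upper hazard bound shows that the logarithm of the ratio is at most
$$(a'-a+3\eta/\sigma_y)(a'+r/\sigma_y+1)=O_c(\log V).\qquad∎$$

**Proof of Lemma B.3.** The case $t'=t$ is trivial. By symmetry, assume $t'=g$. Let $U\sim F$, $X=\kappa(U+M)$ and $Y=\kappa(U-M)$.

By log-concavity, the likelihood ratio of $U+M$ to $U-M$ is nondecreasing. On $(-\infty,g]$ it is therefore at most $\Pr(U+M\ge g)/\Pr(U-M\ge g)\le1/p$. The same bound holds for the ratio of the atoms of $X$ and $Y$ at $g$. Hence $\Pr(X\in S)\le\Pr(Y\in S)/p$ for every Borel set $S$.

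Now $\psi(U,t)=X$ when $X\le t$, and $\psi(U,t)=Y$ when $Y>t$. These events are disjoint, so
$$
\Pr(\psi(U,t)\in S)\ge\Pr(X\in S,X\le t)+\Pr(Y\in S,Y>t)\ge p\Pr(X\in S).
$$
Thus $X=\psi(U,g)$ has a density $\lambda\le1/p$ with respect to the law of $\psi(U,t)$.

The density of $x$ with respect to the product law is the product over blocks of $J^{-1}\sum_{j\in\text{block}}\lambda(x_j)$. Its second moment is at most
$$(1+1/(Jp))^{d_1}\le e^{1/65}\le65/64.$$
The total variation is therefore at most $\frac12\sqrt{1/64}=1/16$. ∎

### B.3. Proofs of theorems

**Proof of Theorem 4.1.** Let $N_y$ be the number of class-$y$ samples outside $C_y$. Since $\mathbb Ee^{N_y}\le e^{2\nu_yn_y}$, with probability at least $1-\delta/2$ we have $N_y\le2\nu_yn_y+\log(2k/\delta)$ for all $y$. If $\epsilon_y+\epsilon_{y'}<\Delta_{yy'}$, the separating direction admits a bias with $f_{yy'}>\epsilon_y$ on $C_y$ and $f_{yy'}<-\epsilon_{y'}$ on $C_{y'}$. The resulting classifier fits, which proves part 1.

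Part 2 is trivial for a class with $\alpha_y^+=1$. For each remaining class, rescale by $\sigma_y$ and apply Lemma B.1 with confidence parameter $\delta/(2k)$. A class-$y$ point is a robust error at intensity $r$ exactly when $f_{yy'}\le r$ for some $y'$. If $h$ fits, the lemma applied to $f_{yy'}-\epsilon_y+\eta$ gives
$$
P_y(f_{yy'}\le\epsilon_y-\eta)\le2\hat{\mathcal R}_{\epsilon_y}(h,y)+V_y/n_y\le\alpha_y^+ .
$$
The set on the left is the enlargement of $A=\{f_{yy'}\le\epsilon\}$ by $r=\epsilon_y-\epsilon-\eta$. Expansion gives $F^{-1}(P_y(A))+r/\sigma_y\le F^{-1}(\alpha_y^+)$. Equivalently, $P_y(A)\le\bar F(Q(\alpha_y^+)+r/\sigma_y)$. Summing over $y'$ proves part 2. ∎

**Proof of Theorem 4.2.** It suffices to treat one pair at a time. For each pair we find $r_{yy'},r_{y'y}\ge0$, with sum $D_{yy'}+\eta$, for which the stated bound holds for classes $y$ and $y'$ respectively. Then $r_y=\min_{y'}r_{yy'}$ proves the theorem.

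Fix a pair, relabel it $\pm1$, and write $D$ for its spare margin. This can only decrease $d_0$. Make the other classes point masses at distinct, sufficiently large multiples of $\mathbf 1$. Rescale so that $\sigma_0=1$, and set
$$
g=\tfrac{D+\eta}2,\quad m=\lceil4g/\eta\rceil,\quad\ell=\lceil\log(64n)\rceil,\quad d_1=m\ell,\quad M=3g+Q\big(\tfrac1{16m}\big).
$$
With $p=\bar F(M+g)$ we have $d\ge66d_1^2/p$. So there is room for the blocks of Lemma B.3, with $J=\lceil65d_1/p\rceil$.

*Step 1: the tasks.* Fix a set $G$ with one coordinate in each block. Let $Z,U_1,\dots,U_d$ be independent with law $F$. Let $W$ be the $\ell$-th largest of the numbers $|U_j|$, $j\in G$. For $y=\pm1$, define
$$
T_y=y\,\kappa\big(g+\sigma_y(Q(\alpha_y^-)+Z)\big),\qquad
T_y'=\begin{cases}yg,&\nu_y<\alpha_y^-,\\ T_y,&\nu_y=\alpha_y^-.\end{cases}
$$
Thus $\Pr(T_y\ne yg)=\alpha_y^-\le1/2$ and $\Pr(T_y'\ne yg)\le\nu_y$. Define $x$ by
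$$
x_j=\begin{cases}\psi(U_j,T_y),&j\notin G,\\[2pt] y\max\{y\,\psi(U_j,T_y'),\ \kappa(W-M+2g)\},&j\in G.\end{cases}
$$
Let $P_y^G$ be the law of $x+y\epsilon\mathbf 1$.

Maxima, medians, order statistics and clipping are $1$-Lipschitz in $\ell_\infty$. Since $\sigma_y\ge1$, the map $(Z,U)\mapsto x$ is $\sigma_y$-Lipschitz. By Lemma 3.1, $P_y^G$ is $\sigma_y$-expanding.

To check separation, suppose $T_y'=yg$, so that $y\psi(U_j,T_y')=\kappa(yU_j+M)$.

- If $W\ge M-g$, then $yx_j=g$ for all $j\in G$.
- Otherwise, all but at most $\ell-1$ indices $j\in G$ have $|U_j|<M-g$, and these have $yx_j=g$.

In both cases, the average of $yx_j$ over $G$ is at least $g-2g/m\ge D/2$. After the shift, the weight vector $\mathbf 1_G/d_1$ separates the classes by $D+2\epsilon$, outside sets of mass $\nu_y$. So we have defined a task.

The attacker can undo the shift. Hence $\mathcal R_\epsilon(h,y)\ge\Pr(h(x)\ne y)$.

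*Step 2: a reference experiment.* Train the learner on a sample in which the class-$y$ points, for $y=\pm1$, are independent copies of $(\psi(U_j,T_y'))_{j\le d}+y\epsilon\mathbf 1$. Let $\phi(t)$ be the probability that its output does not predict $+1$ at an independent point $(\psi(U_j,t))_{j\le d}$. Define
$$
I=\{t\in[-g,g]:\phi(t)\ge\tfrac12\},\qquad r_-=\operatorname{Leb}(I),\qquad r_+=2g-r_- .
$$
If $\nu_\pm=0$, this experiment does not involve $\sigma_\pm$. That gives the last sentence of the theorem.

*Step 3: comparison with the tasks.* In experiment $(y,t)$, draw $G$ uniformly and train on task $G$. Then draw an independent unshifted test point $x$ of class $y$, with $T_y$ set to $t$. We claim that the joint law of the training sample and $x$ is within total variation $1/8$ of the reference experiment at $t$.

First, the term involving $W$ has no effect unless $W>M-3g$. We have
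$$
\Pr(W>M-3g)\le\binom{m\ell}{\ell}(8m)^{-\ell}\le(e/8)^\ell\le\frac1{64n}.
$$
Deleting this term from all points, of which there are at most $n+1$, costs at most $1/32$.

Second, replace $T_y$ by $T_y'$ in every training point. They can differ only if $\alpha_y^-=1/(64n_y)$, so this costs at most $1/64$ per class.

The training sample is now the reference sample, and it is independent of $(G,x)$. By Lemma B.3, replacing $x$ by the reference test point costs at most $1/16$. The three costs sum to at most $1/8$, which proves the claim.

*Step 4: reduction to a test on the line.* Let $\mathcal S$ be the event that the output $h$ meets the guarantee on task $G$. It has probability at least $3/4$ in every experiment $(y,t)$.

For $t\in I$, Step 3 shows that in experiment $(+1,t)$,
$$\Pr(\mathcal S,\ h(x)\ne+1)\ge\tfrac12-\tfrac18-\tfrac14=\tfrac18 .$$
For $t\notin I$, it shows likewise that $\Pr(\mathcal S,\ h(x)\ne-1)\ge1/8$ in experiment $(-1,t)$. Integrate over the law of $T_y$, and use $e_y\ge\mathbb E[\mathbf 1_{\mathcal S}\mathcal R_\epsilon(h,y)]$. This gives
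$$
e_+\ge\tfrac18\Pr(T_+\in I),\qquad e_-\ge\tfrac18\Pr(T_-\notin I). \tag{2}
$$

*Step 5: rearrangement.* Since $\Pr(T_y=yg)\ge1/2$ and $e_y<1/16$, inequality (2) forces $-g\in I$ and $g\notin I$.

On $(-g,g)$, the density of $T_+$ is nondecreasing, because $Q(\alpha_+^-)\ge0$. Among subsets of $[-g,g]$ that have length $r_-$ and contain $-g$, the probability is therefore smallest for $\{-g\}\cup(-g,g-r_+)$. Hence
$$
\Pr(T_+\in I)\ge\bar F\big(Q(\alpha_+^-)+r_+/\sigma_+\big).
$$
Symmetrically, $\Pr(T_-\notin I)\ge\bar F(Q(\alpha_-^-)+r_-/\sigma_-)$. Together with (2) and $r_++r_-=D+\eta$, this completes the proof. ∎

**Proof of Theorem 4.3.** Note that $Q(\alpha_y^+)\le q_y\le Q(\alpha_y^-)$.

For part 1, we check that $\epsilon_y+\epsilon_{y'}<\Delta_{yy'}$. If $r_y,r_{y'}\le3\eta$, this follows from $2\eta<D_{yy'}$. Otherwise, $\epsilon_y+\epsilon_{y'}\le2\epsilon+D_{yy'}-\eta$. Theorem 4.1 and Lemma B.2 now give the guarantee.

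For part 2, take $r$ from Theorem 4.2 and put $r_y'=(r_y-\eta)_+$. Then $r'\in\Pi$. By Lemma B.2,
$$
e_y^\star(r')\le\bar F\big(Q(\alpha_y^+)+(r_y-3\eta)_+/\sigma_y\big)\le8\Lambda e_y .
$$
Absorb the factor $8$ into $\Lambda$. ∎

## C. Proofs of Section 5 (Methodology)

**Proof of Corollary 5.1.** The risk bound is Theorem 4.1, which holds for all intensities at once. Given $r\in\Pi$, take
$$z=\min_y\{Q(\alpha_y^+)+(r_y-3\eta)_+/\sigma_y\}.$$
Each $\epsilon_y(z)$ is at most the corresponding intensity in Theorem 4.3(1), so a fit exists. Lemma B.2 gives $\bar F(z)\le\Lambda\max_ye_y^\star(r)$. Optimality follows from Theorem 4.3(2). ∎

**Proof of Corollary 5.2.** For part 1, maximize $\min_y(q_y+r_y/\sigma)$ over $\Pi$. The stated $r$ is optimal, with value $z^\star$. Apply Theorem 4.3. A guarantee of at least $1/16$ satisfies all the lower bounds in this corollary trivially.

For part 2, apply Theorem 4.2 with both sample sizes equal to $n_-$. One of the implicit intensities is at most $(D+\eta)/2$, and Lemma B.2 gives the first claim.

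For the second claim, let $a=q_+-q_-$. The function $-\log\bar F$ is convex and increases by $\log K$ over $[q_-,q_+]$. It therefore increases by at least $\frac12\log K$ over any interval of length $a/2$ that starts at or after $q_-+a/2$. When $D\ge\sigma a$, the interval $[q_-+\frac D{2\sigma},z^\star]$ is of this kind.

For part 3, Theorem 4.2 gives one pair $(r_+,r_-)$, with sum $D+\eta$, that is valid at both scales $s\in\{\sigma,2\sigma\}$. By (1), the worst-class guarantee at scale $s$ is at least
$$
\frac1{512}\max_y\frac{e^{-r_y/s}}{n_y}=\frac{e^{-(D+\eta)/2s}}{512\sqrt{n_+n_-}}\exp\Big(\frac12\Big|\frac{r_--r_+}s-\log K\Big|\Big).
$$
At that scale, $\bar F(z^\star)\le2e^{-D/2s}/\sqrt{n_+n_-}$. The claim is trivial for $K=1$, so write $r_--r_+=v\sigma\log K$. The last factor in the display is $K^{|v-1|/2}$ at scale $\sigma$ and $K^{|v-2|/4}$ at scale $2\sigma$. For every $v$, one of these is at least $K^{1/6}$. ∎

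## D. Discussions

### D.1. Limitations

**Logarithmic factors.** The bounds match only up to $\Lambda$ and a factor $k-1$. The $\sqrt K$ separation is informative when $K$ exceeds these factors. We report no experiments and make no numerical claim at benchmark sample sizes.

**Scope.** Optimality is in the worst case over the tasks of Definition 3.2, and a particular distribution may be easier. The lower bound covers all learners but uses the $\ell_\infty$ geometry. We do not know whether the same frontier holds for $\ell_2$ attacks. The upper bound concerns linear classifiers, and we give an efficient procedure only when all $\nu_y=0$.

**Dimension.** Theorem 4.2 needs some condition on $d$. Take $d=1$, $k=2$ and $\nu_\pm=0$. Place the threshold at distance $\Delta_{+-}-\epsilon$ from the head sample nearest the tail, on the tail side. The tail risk is then zero, and the head risk is $O(1/n_+)$ with probability at least $3/4$. We have not optimized $d_0$.
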